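# The exact convergence rate of stochastic gradient descent on smooth and analytic gradient dominated functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under gradient domination with exponent $\beta$, tuned stochastic gradient descent is known to converge at the rate $n^{-1/(4\beta-1)}$. We determine the true worst-case exponent for step sizes $n^{-\gamma}$ and light-tailed noise of size $n^{\sigma}$. We do this for $\mathcal C^4$ objectives with $\beta\ge\frac34$, and for $\mathcal C^\infty$ and real analytic objectives with $\beta\ge\frac78$. For noise of constant size, the best exponent is $8/(28\beta-9)$ in the smooth case and $\max\{8/(28\beta-9),\,1/2\}$ in the analytic case. The worst objectives are those on which the noise holds the iterate on a slope, away from all critical points. This already happens for polynomials.

## 1 Introduction

Consider stochastic gradient descent (SGD) with steps of order $n^{-\gamma}$ and noise of size $n^\sigma$, applied to a function with $|\nabla f|\ge c(f-f^*)^\beta$. Węgrzyn [1] showed that iterates confined to a compact set reach every convergence exponent below

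$$\min\Big\{\frac{1-\gamma}{2\beta-1},\ 2\gamma-2\sigma-1\Big\}.\tag{1.1}$$

His work is motivated by analytic losses. His simulations on an analytic function converge faster, and he asks whether the bound is sharp. We show that, for light-tailed noise, the exact exponents for smooth and for analytic objectives are respectively

$$\rho_s=\min\Big\{\frac{1-\gamma}{2\beta-1},\ \frac{8(\gamma-2\sigma)}{12\beta-1}\Big\},\qquad \rho_a=\max\big\{\rho_s,\ \min\{1-\gamma,\ \gamma-2\sigma\}\big\}.$$

Theorem 4.11 gives the precise statement and the ranges of $\beta$.

One might expect only two obstructions: the noiseless exponent $(1-\gamma)/(2\beta-1)$, and the exponent $\gamma-2\sigma$ of the fluctuations in a quadratic well. There is a third. Fluctuations in a stiff direction exert a mean force on the other coordinates, and this force can cancel the gradient. Heuristically, at height $E=f-f^*$ the relevant third derivatives are at most $E^{1/4}$. The force is then at most $\varepsilon^{2/3}E^{1/12}$, where $\varepsilon=n^{-(\gamma-2\sigma)}$. It balances the slope $E^\beta$ when $E=\varepsilon^{8/(12\beta-1)}$.

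## 2 Literature review and classification of the contribution

The exponent $1/(4\beta-1)$ was obtained in expectation in [2, 3] and almost surely in [4]. Fatkhullin et al. [3] showed that it is tight for the scalar recursion behind these proofs. Masiha, Kiyavash and Thiran [5] give oracle lower bounds for classes with Lipschitz gradient, where the objective may depend on the number of queries. Tadić [6] and Dereich and Kassing [7] treat analytic objectives through the Łojasiewicz inequality. None of these works identifies the worst asymptotic rate on a fixed smooth or analytic function.

**Table 1.** Exponents under gradient domination.

| Result | Objective | Noise moments | Exponent | Best $\gamma$, for $\sigma=0$ |
|---|---|---|---|---|
| [3, 4] | Lipschitz gradient | second, $\sigma=0$ | (1.1) | $\frac1{4\beta-1}$ |
| [1] | locally Lipschitz gradient | second | (1.1) | $\frac1{4\beta-1}$ |
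| Theorems 4.9, 4.11 | $\mathcal C^4$ or $\mathcal C^\infty$ | all | $\rho_s$, exact | $\frac8{28\beta-9}$ |
| Theorems 4.10, 4.11 | analytic | all | $\rho_a$, exact | $\max\{\frac8{28\beta-9},\frac12\}$ |

The proofs borrow several ideas.

- Comparing SGD with a quadratic model until it leaves a small ball is due to Fang, Lin and Zhang [8].
- Bounding the derivatives of a nonnegative function follows Fefferman and Phong [9].
- Lipschitz vector fields adapted to singular sets go back to Mostowski [10]. Lipschitz stratifications were applied to subgradient methods in [11, 12].
- Lemma 4.7 is Young's dyadic estimate [13].
- Noise-induced drift along manifolds of minimizers was studied in [14, 15]. Our examples use such a drift where there is no critical point.

## 3 Mathematical background

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

**Definition 3.1.** A $\mathcal C^1$ function $f:\mathbb R^d\to\mathbb R$ with $f^*=\inf f>-\infty$ is *$\beta$-dominated* if $|\nabla f|\gtrsim(f-f^*)^\beta$ on $\mathbb R^d$.

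Throughout, $f^*=0$ and $\beta\in[\frac34,1]$. This range covers every degenerate isolated minimizer of a $\mathcal C^4$ function. Indeed, $f$ vanishes to fourth order along a null direction of the Hessian, while domination forces growth of order $1/(1-\beta)$.

### 3.1 Stochastic gradient descent

We study the adapted process

$$X_n=X_{n-1}+\gamma_n\big(-\nabla f(X_{n-1})+D_n\big).$$

**Assumption 1.** The steps are positive and deterministic, with $\gamma_n=\Theta(n^{-\gamma})$, $0<\gamma<1$. For some $\sigma\in[-\gamma/2,\gamma/2)$,

$$\mathbb E[D_n\mid\mathcal F_{n-1}]=0,\qquad \mathbb E[|D_n|^q\mid\mathcal F_{n-1}]\le C_qn^{q\sigma}\quad\text{for every }q\ge2.$$

Higher moments are needed to improve (1.1). Noise equal to $\pm n^{\sigma+1/2}$ with probability $1/n$, and to zero otherwise, produces errors of order $n^{1+2\sigma-2\gamma}$ infinitely often near a quadratic minimum.

**Definition 3.2.** Fix $\beta$, $\sigma$ and the steps. The *exact exponent* of a class of functions is the supremum of the $\rho$ with the following property. For every dimension, every $\beta$-dominated $f$ in the class, every $X_0$ and every noise satisfying Assumption 1, we have $f(X_n)=O(n^{-\rho})$ almost surely on $\{\sup_n|X_n|<\infty\}$.

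Put

$$\Gamma_n=\sum_{k\le n}\gamma_k\asymp n^{1-\gamma},\qquad\alpha=\frac{\gamma-2\sigma}{1-\gamma},\qquad\theta=\frac8{12\beta-1},\qquad b=\min\Big\{\frac1{2\beta-1},\theta\alpha\Big\}.$$

Measured in the time $\Gamma_n$, the exponents $\rho_s$ and $\rho_a$ become $b$ and $\max\{b,\min\{1,\alpha\}\}$.

### 3.2 Perturbed gradient flows

Let $f\in\mathcal C^4$ and fix an open ball $B$. Constants may depend on $f$ and $B$. An *$\varepsilon$-flow* is a right-continuous step function $X=Z+M$ with values in $B$ such that

$$Z'=-\nabla f(X),\qquad|M(t)-M(s)|^2\le\varepsilon(1+|t-s|).$$

For an interval $J$ put $\omega(J)=\operatorname{diam}Z(J)$. On $J$, the gradient $\nabla f(X)$ differs from its mean by $O(\operatorname{diam}X(J))$. Hence, for $1\le|J|\lesssim1$,

$$\sup_J|\nabla f(X)|\lesssim\omega(J)+\sqrt\varepsilon.\tag{3.1}$$

Let $\varepsilon\le1$. By Gronwall's lemma, on $[s,s+1]$ the path stays within $O(\sqrt\varepsilon)$ of the gradient flow started at $X(s)$. Since $|\nabla f|^2\lesssim f$ on bounded sets,

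$$|X(t)-X(s)|^2+f(X(t))\lesssim f(X(s))+\varepsilon\qquad(s\le t\le s+1).\tag{3.2}$$

For SGD, set $X(t)=X_n$ on $[\Gamma_n,\Gamma_{n+1})$.

**Lemma 3.3.** For $\delta>0$ there are events $\mathcal A(t_*)$ of probability $1-O(t_*^{-q})$, for every $q$, with the following property. If $t_*$ is large, $\mathcal A(t_*)$ occurs and the iterates lie in $B$, then $X$ is an $s^{-\alpha+\delta}$-flow on $[s,4s]$ for all $s\ge t_*$.

*Proof.* Let $S_{mn}=\sum_{m<k\le n}\gamma_kD_k$. Burkholder's inequality gives $\|S_{mn}\|_{L^q}^2\lesssim\Gamma_m^{-\alpha}(\Gamma_n-\Gamma_m)$. Let $\mathcal A(t_*)$ be the event that $|S_{mn}|^2\le\Gamma_m^{-\alpha+\delta/2}(\Gamma_n-\Gamma_m)$ whenever $t_*/2\le\Gamma_m\le\Gamma_n\le8\Gamma_m$. Markov's inequality and a union bound give its probability. An increment of $M$ equals some $S_{mn}+O(\gamma_m)$, and $\gamma_m^2\lesssim\Gamma_m^{-\alpha}$ because $\sigma\ge-\gamma/2$. ∎

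## 4 Main result

### 4.1 Auxiliary results

*Definable* refers to the real field with restricted analytic functions and power functions. We use its standard properties [17]: monotonicity, $\mathcal C^1$ cell decomposition, definable choice, and polynomial growth of definable functions of one variable.

**Lemma 4.1** ([16, Theorem 1.1]). Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If the restriction to any $2^d$ or fewer points has an $S$-Lipschitz selection, then there is a global $C_dS$-Lipschitz selection.

**Lemma 4.2** ([18]). Any sequence of nonempty members of a definable family of subsets of $\mathbb R^m$ has a subsequence with a definable Kuratowski limit.

This is the definability of Hausdorff limits, applied after mapping $\mathbb R^m$ semialgebraically onto a bounded cube. The next estimate is also known [19]. We adapt the proof of [20, Lemma 2.2] to families.

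**Lemma 4.3.** For a definable family of functions $\varphi:\mathbb R\to\mathbb R$ there is $C$ such that each member is $\mathcal C^1$ outside a nonempty set $\Sigma$ of at most $C$ points, and $|\varphi'(u)|\le C|\varphi(u)|/\operatorname{dist}(u,\Sigma)$ there.

*Proof.* Choose $\Sigma$ definably so that on each complementary interval either $\varphi\equiv0$, or $\varphi'/\varphi$ is continuous, monotone and of constant sign. Suppose $\operatorname{dist}(u,\Sigma)|\varphi'(u)/\varphi(u)|>2S$. Then $\varphi$ changes by a factor larger than $e^S$ between $u$ and one of $u\pm\operatorname{dist}(u,\Sigma)/2$. If this occurred for every $S$, definable choice would give a definable function of $S$ with exponential growth. ∎

**Lemma 4.4.** Let $f\ge0$ be $\mathcal C^4$, let $x_0\in B$, and write $f(x_0)=\kappa^4\in(0,1]$. Use eigencoordinates of $\nabla^2f(x_0)$, with eigenvalues $\lambda_i$. Put $\Lambda_i=|\lambda_i|+\kappa^2$ and $\|\xi\|^2=\sum\Lambda_i\xi_i^2$. Write $f(x_0+\xi)=q(\xi)+R(\xi)$, where $q$ is the quadratic Taylor polynomial. Then $\lambda_i\ge-C\kappa^2$, and for $|\xi|\le\kappa$,

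$$|R|\lesssim|\xi|^2\|\xi\|,\qquad|\partial_iR|\lesssim\Lambda_i^{1/2}|\xi|^2+|\xi|\,\|\xi\|.$$

*Proof.* The first claim follows by expanding $f(x_0+\kappa e_i)+f(x_0-\kappa e_i)\ge0$.

Let $r^2=\max\{\Lambda_i,\Lambda_j,\Lambda_k\}$. On the ball of radius $r$ in the span of $e_i,e_j,e_k$ we have $f(x_0+\xi)+f(x_0-\xi)\lesssim r^4$. Both terms are nonnegative, so the cubic Taylor polynomial is $O(r^4)$ on this ball. Hence $|\partial_{ijk}f(x_0)|\lesssim r$. Taylor's formula gives both bounds, since $|\xi|^2\le\|\xi\|$. ∎

### 4.2 Convergence lemmas

The first lemma produces the constant $\theta$.

**Lemma 4.5.** Let $f\in\mathcal C^4$ satisfy the domination inequality on bounded sets with $\beta>\frac34$, and let $0<\delta<\frac18$. Let $X$ be an $\varepsilon$-flow on $[0,T]$, where

$$E=f(X(0))>0,\qquad T=E^{-\beta/2-1/8},\qquad\varepsilon\le E^{1/\theta+3\delta}.$$

If $E$ is small enough, there is $\tau\in[1,T]$ such that $f(X)\lesssim E$ on $[0,\tau]$ and

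$$f(X(\tau))\le E-c\,\tau E^{2\beta+2\delta}.$$

*Proof.* Use Lemma 4.4 at $x_0=X(0)$, so that $\kappa=E^{1/4}$. Put $h=E^{\beta/2-1/8+\delta}$ and $\Delta=h^2/T=E^{1/\theta+2\delta}$. As $E\to0$,

$$\kappa^2\ll h\ll\kappa,\qquad T\kappa h=E^\delta,\qquad T\kappa^2\to\infty,\qquad h/T=E^{\beta+\delta},\qquad\varepsilon\ll\Delta.$$

In particular $Th^2\to0$ and $\kappa h^3\ll\Delta\ll\kappa^2h^2$.

Let $\xi=X-x_0$, and let $\tau$ be the first time that $|\xi|\ge h$, truncated at $T$. By (3.2), $\tau\ge1$ and $f(X)\lesssim E$ on $[0,1]$. Jumps have size at most $\sqrt\varepsilon$, so $|\xi|\le2h$ on $[0,\tau]$.

*Step 1: comparison with the quadratic flow.* Fix $t\in[1,\tau]$ and put $\tau_i=\min\{t,1/|\lambda_i|\}\gtrsim1$. On $[0,t]$ solve

$$dw_i=-\lambda_iw_i\,ds-\partial_iR(\xi)\,ds+dM_i,$$

with $w_i(0)=0$ if $\lambda_i\ge0$ and $w_i(t)=0$ otherwise. Variation of constants and integration by parts give $|w_i|\lesssim\sqrt{\varepsilon\tau_i}+\tau_i\sup|\partial_iR(\xi)|$. The difference $u=\xi-w$ solves $u'=-\nabla q(u)$. Put

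$$G=\int_0^t|\nabla q(u)|^2=q(u(0))-q(u(t)),\qquad N=\sum_i\sup w_i^2/\tau_i.$$

Each $\partial_iq(u(s))$ is a multiple of $e^{-\lambda_is}$, and $\xi(0)=0$. Therefore

$$|\partial_iq(u)|^2\lesssim G/\tau_i,\qquad\xi_i^2\lesssim\tau_i(G+N),\qquad\|\xi\|^2\lesssim\kappa^2h^2+G+N.\tag{4.1}$$

Lemma 4.4 now yields

$$N\lesssim\varepsilon+(1+T\kappa^2)h^4+Th^2(\kappa^2h^2+G+N),$$

so $N=o(G+\Delta)$. Moreover $|q(\xi)-q(u)|\lesssim\sqrt{GN}+N$ and $|R(\xi)|\lesssim h^2\|\xi\|=o(G+\Delta)$. Thus

$$f(X(t))=E-G+o(G+\Delta)\le2E.$$

Since $\Delta/T=E^{2\beta+2\delta}$, it remains to show that $G\gtrsim\Delta$ for $t=\tau$.

*Step 2: the lower bound on $G$.* If $|\xi(\tau)|\ge h$, then (4.1) gives $\Delta\lesssim G+N$, which suffices.

Otherwise $\tau=T$. Suppose $G\le\Delta$. Then some value $\bar u$ of $u$ satisfies $|\nabla q(\bar u)|\le h/T$. Also $\|\bar u\|\lesssim\kappa h$ and $q(\bar u)=E+O(\Delta)$.

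Minimize $f(x_0+\bar u+z)$ over the $z$ in the span of $\{e_i:\lambda_i\ge\kappa^2\}$ with $\|z\|\le\kappa h$. On this set $|R|\lesssim\kappa h^3$ and $q(\bar u+z)-q(\bar u)\ge\|z\|^2/4-\Delta$, so the minimum is interior. At the minimizer, the partial derivatives with $\lambda_i\ge\kappa^2$ vanish. The others have $\Lambda_i\lesssim\kappa^2$, so they are $O(h/T+\kappa h^2)=O(E^{\beta+\delta})$. But $f=E(1+o(1))$ at this point, which contradicts domination. ∎

The remaining lemmas exploit analyticity. Let $\pi:U\to\mathbb R^m$ be $\mathcal C^1$ on an open set $U\subset\mathbb R^d$. Call $(y,p)\in\mathbb R^m\times\mathbb R^m$ *$S$-liftable* if for any $2^d$ points $x_i\in U$ there are vectors $v_i$ with

$$|v_i|\le S,\qquad|D\pi(x_i)v_i-p|\le S|\pi(x_i)-y|,\qquad|v_i-v_j|\le S|x_i-x_j|.\tag{4.2}$$

By Lemma 4.1, there is then a $C_dS$-Lipschitz field $v$ that satisfies the first two inequalities on all of $U$.

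**Lemma 4.6.** Let $\pi$ range over a definable family with uniformly bounded domains, and let $y:(0,1)\to\mathbb R^m$ be a definable $\mathcal C^1$ curve. The set of $u$ for which $(y(u),y'(u))$ is not $S$-liftable has measure at most $C/S$, with $C$ independent of $\pi$ and $S$.

*Proof.* On this set choose, definably in $(\pi,S,u)$, points $x_i(u)$ for which (4.2) has no solution. Apply Lemma 4.3 to the coordinates of $x_i$, $x_i-x_j$ and $\pi(x_i)-y$, extended by zero. Let $\Sigma$ contain their exceptional points and the boundary of the set. Its cardinality is uniformly bounded.

The vectors $v_i=x_i'(u)$ satisfy (4.2) with $C/\operatorname{dist}(u,\Sigma)$ in place of $S$. So every $u$ in the set lies within $C/S$ of $\Sigma$. ∎

**Lemma 4.7.** Let $X$ be an $\varepsilon$-flow on $I=[s,t]$ with $|I|\ge1$, and let $v$ be $S$-Lipschitz on its range. Then

$$\Big|\int_Iv(X)\cdot\nabla f(X)+v(X(s))\cdot(Z(t)-Z(s))\Big|\lesssim S\sum_J\big(\omega(J)^2+\varepsilon|J|\big).$$

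The sum runs over $I$ and all intervals of length at least $1$ obtained from it by repeated halving.

*Proof.* Consider left-point Riemann sums for $\int v(X)\cdot dZ$. Halving $J$ changes the sum by at most $S\,\omega(J)\operatorname{diam}X(J)$. On an interval of the last generation, the error is at most $2S\operatorname{diam}X(J)\sup_J|\nabla f(X)|$. Now use (3.1) and $\operatorname{diam}X(J)\lesssim\omega(J)+\sqrt{\varepsilon|J|}$. ∎

**Lemma 4.8.** Let $f$ be analytic and $0<\delta<1$. There is $A$ such that every $\varepsilon$-flow satisfies, on every $J=[s,t]$ with $|J|\ge1$,

$$\Phi(J):=f(X(t))-f(X(s))+\frac{\omega(J)^2}{2|J|}\le A\varepsilon|J|^\delta.$$

*Proof. Step 1: intervals of bounded length.* We may assume $\varepsilon\le1$. Put $G=\int_J|\nabla f(X)|^2\ge\omega(J)^2/|J|$. Apply the chain rule to $f(Z+M(s))$, and use (3.1) at the right endpoint. This gives $\Phi(J)\le-G/2+C\sqrt{\varepsilon G}+C\varepsilon\lesssim\varepsilon$.

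*Step 2: rescaling.* Suppose no $A$ works. Choose $\varepsilon_n$-flows and intervals $[0,T_n]$ on which $\Phi(J)/(\varepsilon_n|J|^\delta)$ tends to infinity and is at least half its supremum over subintervals of length at least $1$. By Step 1, $T_n\to\infty$. Put

$$E_n=\Phi([0,T_n])+\big(f(X(0))-f(X(T_n))\big)_+,\qquad\varphi_n(x)=\frac{f(X(0)+\sqrt{E_nT_n}\,x)-f(X(0))}{E_n}.$$

Then $\varepsilon_nT_n^\delta=o(E_n)$. For $u\in[0,1]$, let $x_n(u)$ and $z_n(u)$ be the increments of $X$ and $Z$ over $[0,T_nu]$, divided by $\sqrt{E_nT_n}$. Let $h_n=\varphi_n(x_n)$. Then $z_n'=-\nabla\varphi_n(x_n)$, the difference $x_n-z_n$ tends to $0$ uniformly, and

$$h_n(1)_++\tfrac12(\operatorname{diam}z_n)^2=1,\qquad h_n(1)\ge-1.\tag{4.3}$$

For $J=[u,u']$ with $|J|\ge1/T_n$,

$$h_n(u')-h_n(u)+\frac{(\operatorname{diam}z_n(J))^2}{2|J|}\le2|J|^\delta.\tag{4.4}$$

Hence $-3\le h_n\le2$ on $[1/T_n,1-1/T_n]$. By (4.4) and (3.1), $h_n$ is also uniformly bounded on the two end intervals. So $\operatorname{diam}z_n(J)\lesssim|J|^{1/2}$, and along a subsequence $x_n$ converges uniformly to a continuous path $x$.

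We may assume that $h_n$ converges at rational times. By (4.4), the limit has one-sided limits everywhere, and $h_n$ converges wherever they agree. Only countably many times remain. After another extraction, $h_n\to h$ everywhere. The function $h$ is continuous outside a countable set, and $h(u')-h(u)\le2(u'-u)^\delta$ for $u<u'$. Write $y=(x,h)$.

*Step 3: the limiting equation.* Let $\pi_n(x)=(x,\varphi_n(x))$ on the rescaled ball $B$ intersected with $\{|x|<2\}$. These maps belong to one definable family. By Lemma 4.2, we may assume that the sets of triples $(y_0,p,S)$ with $(y_0,p)$ $S$-liftable for $\pi_n$ have a definable limit. Let $\mathcal L(y_0)$ be the set of $p$ such that $(y_0,p,S)$ lies in this limit for some $S$.

By Lemma 4.6 and Fatou's lemma, the velocity of any definable $\mathcal C^1$ curve lies in $\mathcal L$ at almost every time. Parametrize a $\mathcal C^1$ cell $Y$ by a cube and apply this to the coordinate lines. By Fubini's theorem, $T_{y_0}Y\subset\operatorname{span}\mathcal L(y_0)$ outside a definable null subset of $Y$, which has lower dimension. By induction on dimension, $\mathbb R^{d+1}$ is covered by finitely many sets $Y^\circ$, each contained in a cell $Y$, with this inclusion holding at every point of $Y^\circ$.

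Let $s<1$ be a continuity point of $y$, and let $p=(p_x,p_h)\in\mathcal L(y(s))$. Take the fields $v_n$ associated with triples converging to $(y(s),p,S)$, and apply Lemma 4.7 on $[s,s+\Delta]$. Sum (4.4) over each generation, so that the increments of $h_n$ telescope. In rescaled units the error is

$$\lesssim\Delta\big(|h_n(s+\Delta)-h_n(s)|+\Delta^\delta\big)+\varepsilon_nE_n^{-1}\log T_n.$$

By (4.2), $v_n(x_n(s))\to p_x$. Likewise $v_n\cdot\nabla\varphi_n$ at time $u$ is $p_h+O(|y(u)-y(s)|)$ in the limit. Bounded convergence gives

$$p_x\cdot(x(s+\Delta)-x(s))+p_h\Delta=o(\Delta)\qquad(\Delta\downarrow0).\tag{4.5}$$

If $y(s)\in Y^\circ$, linearity extends (4.5) to all $p\in T_{y(s)}Y$.

*Step 4: the limit dissipates energy.* Fix $e\in\mathbb R^d$ and $c>|e|^2/4$. We claim that $\Psi(u)=h(u)+e\cdot x(u)-cu$ is nonincreasing.

Suppose $\Psi(u_0)<\Psi(u_1)$ with $u_0<u_1$. For each $\lambda$ strictly between these values, put $s_\lambda=\sup\{u\le u_1:\Psi(u)\le\lambda\}$. Since $\Psi$ has no upward jumps, $\Psi(s_\lambda)=\lambda$ and $\Psi>\lambda$ on $(s_\lambda,u_1]$. Uncountably many $s_\lambda$ are continuity points that $y$ maps into the same $Y^\circ$. One of them, $s$, is a limit of others $s+\Delta$ with $\Delta\downarrow0$.

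By (4.5), $T_{y(s)}Y$ does not contain $(0,1)$. So it equals $\{(w,g\cdot w):w\in P\}$ for a subspace $P$ and some $g\in P$. The increments of $y$ along our sequence are asymptotically tangent to $Y$. Hence (4.5) shows that $x$ changes by $-g\Delta+o(\Delta)$ and $h$ by $-|g|^2\Delta+o(\Delta)$. Then $\Psi$ changes by $(-|g|^2-e\cdot g-c+o(1))\Delta<0$, a contradiction.

Optimizing over $e$ gives $h(u')-h(u)+|x(u')-x(u)|^2/(u'-u)\le0$ for all $u<u'$. Thus $h(1)\le-(\operatorname{diam}x)^2$. The equality in (4.3) now forces $(\operatorname{diam}x)^2=2$, so $h(1)\le-2$. This contradicts the inequality in (4.3). ∎

### 4.3 Convergence rate theorems

**Theorem 4.9.** Let $f\in\mathcal C^4$ be $\beta$-dominated with $\beta\in[\frac34,1]$, and let Assumption 1 hold. For every $\rho<\rho_s$:

**(i)** $f(X_n)-f^*=O(n^{-\rho})$ almost surely on $\{\sup_n|X_n|<\infty\}$;

**(ii)** $\mathbb E[f(X_n)-f^*]=O(n^{-\rho})$ if the iterates almost surely lie in a fixed compact set.

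*Proof.* Fix $0<b'<b$. If $\beta=\frac34$, increase it slightly, which preserves domination on bounded sets. Choose $\delta\in(0,\frac18)$ with

$$b'(1/\theta+3\delta)<\alpha-\delta,\qquad b'(2\beta-1+2\delta)<1.$$

Work on $\mathcal A(t_*)$ with the iterates in $B$. In unit time, the gradient flow lowers $f$ by a definite amount whenever $f$ is bounded away from zero. The comparison in Section 3.2 therefore shows that, for large $t_*$, the value $f(X(t))$ stays below any prescribed constant for $t\ge2t_*$.

Put $t_0=2t_*$ and $E_k=f(X(t_k))$, and define $t_{k+1}$ as follows.

- If $E_k<t_k^{-b'}$, put $t_{k+1}=t_k+1$. By (3.2), $f(X)\lesssim t_k^{-b'}$ on this interval.
- Otherwise Lemma 4.5 applies at time $t_k$, because $\beta/2+1/8\le2\beta-1$ gives $T\le t_k$. Put $t_{k+1}=t_k+\tau$. Since $cE_k^{2\beta-1+2\delta}\ge b'/t_k$, we get $t_{k+1}^{b'}E_{k+1}\le t_k^{b'}E_k$.

Consequently $f(X(t))\lesssim(t_*/t)^{b'}$ for $t\ge2t_*$. Almost surely $\mathcal A(t_*)$ occurs for some large $t_*$, which proves (i). For (ii), take $t_*$ to be a small power of $t$ and use the probability bound in Lemma 3.3. ∎

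**Theorem 4.10.** If $f$ is also real analytic, then (i) and (ii) hold for every $\rho<\rho_a$.

*Proof.* Apply Lemma 4.6 to $\pi=f|_B$ and $y(u)=u$, and let $C$ be its constant. The set of $E$ for which $(E,1)$ is not $(2C/E)$-liftable is definable. It contains no interval $(0,E_0)$, since that would violate the lemma with $S=2C/E_0$. So for every small $E>0$ there is a field $v$ on $B$ with

$$|v|+\operatorname{Lip}v\lesssim1/E,\qquad|v\cdot\nabla f-1|\lesssim|f-E|/E.$$

Let $0<b'<\min\{1-\delta,\alpha-2\delta\}$, and work on the same event as before. We claim that $f(X(4s))\le s^{-b'}$ for $s\ge2t_*$. Together with Theorem 4.9, this proves both assertions.

Suppose the claim fails. On $[s,4s]$, the right side of Lemma 4.8 is at most $\vartheta=Cs^{-\alpha+2\delta}$. Hence $s^{-b'}/2\le f(X)\le1$ on $[s,3s]$. Divide this interval into $\lceil s^\delta\rceil$ equal parts. On one of them, the initial value of $f(X)$ is at most $1+o(1)$ times the final value $E$. Remove a unit interval from each end, and call the remaining length $\tau$. By Lemma 4.8, $f(X)=E(1+o(1))$ on what remains.

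Lemma 4.8 and the boundedness of $B$ show that the intervals of generation $k$ satisfy

$$\sum_J\omega(J)^2\lesssim\min\{2^k,2^{-k}\tau E\}+\tau\vartheta.$$

Lemma 4.7 then gives $\tau E\lesssim1+\sqrt{\tau E}+\tau\vartheta\log\tau$. This is impossible, since $\tau E\to\infty$ and $\vartheta\log\tau=o(E)$. ∎

**Theorem 4.11.** Under Assumption 1:

**(i)** for $\beta\in[\frac34,1]$, the exact exponent of $\mathcal C^4$ objectives is $\rho_s$;

**(ii)** for $\beta\in\{\frac34\}\cup[\frac78,1]$, the exact exponent of $\mathcal C^\infty$ objectives is $\rho_s$, and that of real analytic objectives is $\rho_a$.

The matching examples are constructed in Section 5.

**Remark 4.12.** For $0\le\sigma<\frac12$, optimizing the step gives

$$\max_\gamma\rho_s=\frac{8(1-2\sigma)}{28\beta-9},\qquad\max_\gamma\rho_a=(1-2\sigma)\max\Big\{\frac8{28\beta-9},\frac12\Big\}.$$

So analyticity improves on $\mathcal C^\infty$ smoothness for tuned SGD when $\beta>\frac{25}{28}$, and does not when $\frac78\le\beta\le\frac{25}{28}$.

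**Remark 4.13.** If $\gamma\ge\frac12$, both exponents equal $(1-\gamma)/(2\beta-1)$ already at $\sigma=-\gamma/2$. The theorems therefore extend to all smaller $\sigma$, and cover every pair $(\gamma,\sigma)$ considered in [1].

## 5 Worst-case examples

In Sections 5.1–5.3, let $\beta>\frac34$ and fix $a\ne1$ with $\theta\alpha<a<1/(2\beta-1)$. We construct examples with error of order $\Gamma_n^{-a}$.

Choose $0<e_1<4\beta-3$ and $0<e_2<e_1/2$, both close to their upper limits. Since $4+\frac32(4\beta-3)=4/\theta$, we can ensure that

$$a(4+e_1+e_2)\ge4\alpha.\tag{5.1}$$

### 5.1 A quartic in three variables

Write $\xi=(x,y,z)$, $\xi^*=(0,0,-1)$ and $\zeta=x+\frac43z$. Put

$$P=z|\xi|^2+xy^2,\qquad p_0=3|\xi|^4+4P+1.$$

At a critical point of $p_0$,

$$\nabla P=\big(2xz+y^2,\ 2y(x+z),\ x^2+y^2+3z^2\big)=-3|\xi|^2\xi.$$

If $y\ne0$, these equations give $y^2=2x^2$ and $3x^2-2xz+z^2=0$, which is impossible. If $y=0\ne x$, they give $x^2+z^2=0$. So the only critical points are $0$ and $\xi^*$. At $\xi^*$ the value is $0$ and the Hessian is $\operatorname{diag}(4,4,12)$. Thus $p_0\asymp|\xi-\xi^*|^2(1+|\xi|^2)$.

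Fix $c_0>0$ with $c_0(1+z)^2\zeta^2\le p_0/2$. For $\eta,\mu\ge0$ put

$$p=p_0+4\mu y^2+c_0(1+z)^2\big[(\zeta-2\eta/c_0)^2-\zeta^2\big]\ \ge\ p_0/2.$$

With $G=2\kappa\eta/c_0$ and $\Lambda=\kappa^2\mu$, the rescaled function $W=\kappa^4p(\xi/\kappa)$ is the polynomial

$$W=3|\xi|^4+4\kappa P+\kappa^4+4\Lambda y^2+c_0(\kappa+z)^2\big[(\zeta-G)^2-\zeta^2\big].\tag{5.2}$$

**Lemma 5.1.** Let $0<\kappa\le1$ and $\eta\gtrsim\kappa^{4\beta-3}$, and let $\mu$ and $\sqrt\eta/\mu$ be small. Then $|\nabla_\xi W|\gtrsim\min\{W^\beta,1\}$.

*Proof.* The difference $p-p_0$ is a small cubic that vanishes to second order at $\xi^*$. So outside a fixed small neighbourhood of $0$ we have $|\nabla p|\gtrsim p^{3/4}$, which gives $|\nabla_\xi W|\gtrsim W^{3/4}$.

Inside it $p\asymp1$, and it suffices to prove $|\nabla p|\gtrsim\eta$. We have

$$\tfrac14\nabla p=\nabla P+\big(-\eta,\ 2\mu y,\ -\tfrac43\eta\big)+O(|\xi|^3+\eta|\xi|+\eta^2).\tag{5.3}$$

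Suppose $|\nabla p|=o(\eta)$ along a sequence with $\mu,\sqrt\eta/\mu\to0$. The third component gives $|\xi|^2\lesssim\eta$, and the second then gives $y^2=o(\eta)$. Hence $2xz=\eta+o(\eta)$ and $x^2+3z^2=\frac43\eta+o(\eta)$. This contradicts $x^2+3z^2\ge\sqrt3\cdot2xz$. ∎

### 5.2 Three objectives

We now let $\kappa$ depend on further variables. In examples (A) and (B) there is one such variable $u$, and $\eta=\kappa^{e_1}$, $\mu=\kappa^{e_2}$. We give formulas for $0<u\le u_0$, with $u_0$ small. For $u\le0$ we put $f=3|\xi|^4$. For $u>u_0$ we replace $u$ by a smooth continuation with values in $[u_0,2u_0]$. In both examples $|\nabla f|\gtrsim\min\{f^\beta,1\}$, so the objective $F=e^f-1$ is $\beta$-dominated.

**(A) A $\mathcal C^\infty$ example for $a<1$.** Write $a=4/(4+c)$. Let $\psi\ge0$ be smooth and $1$-periodic with mean $1$, and let it vanish on an interval. Take $\kappa\asymp e^{-1/u}$ with

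$$(\log\kappa)'=u^{-2}\psi(1/u)+u^2e^{-c/u},$$

and put $f=W$. All positive powers of $\kappa$ are flat at $0$, so $f$ is smooth. Lemma 5.1 gives the gradient bound.

**(B) A $\mathcal C^4$ example for $a>1$.** Put $\ell=2a/(a-1)>4$, $\kappa=u^{\ell/4}$ and

$$f=3|\xi|^4+\chi(|\xi|^2/u^2)\,(W-3|\xi|^4).$$

Here $\chi$ is a smooth cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The second term is smooth away from the origin, and is a sum of homogeneous terms of degree greater than $4$. So $f\in\mathcal C^4$. Where $\chi=1$, Lemma 5.1 applies. Elsewhere $|\xi|\gg\kappa$, and $3|\xi|^4$ dominates both $f$ and $\nabla_\xi f$.

**(C) A polynomial example for $a>1$ and $\beta\ge\frac78$.** Here $\beta<1$, $\ell=2a/(a-1)>8$, and we may assume $e_1+e_2>\frac12$. After a small change of $a,e_1,e_2$, the numbers $k=\ell/4$, $k(1+e_1)$ and $k(2+e_2)$ lie in $2^{1-m}\mathbb Z$ for some $m$.

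We generate fractional powers of $u$ by repeated square roots. Introduce a variable $v_w$ of weight $w$ for each $w\in[1,2)\cap2^{-m}\mathbb Z$, and put $u=v_1$. For $w>1$ write $2w=w'+j$ with $w'\in[1,2)$ and $j\in\{1,2\}$. Then $w'$ has a smaller denominator than $w$. Set

$$R_w=v_w^2-v_{w'}u^j,\qquad h=\sum_{w>1}R_w^2.$$

Let $\kappa,G,\Lambda$ be squares of monomials in $v$, of total weights $k$, $k(1+e_1)$ and $k(2+e_2)$, with the extra factor $2/c_0$ in $G$. Put $f=h+W$ and $X=(v,\xi)$.

**Lemma 5.2.** For large $N$, the polynomial $F=(1+|X|^2)^Nf$ is $\beta$-dominated, with minimum $0$.

*Proof. Step 1: an Euler inequality.* Give $\xi$ the weight $k$, and let $\mathcal E$ be the weighted Euler field. Write $W=W_1+4\Lambda y^2+W_2$ with $W_2=c_0(\kappa+z)^2(\zeta-G)^2$. Then $W_1\ge c_0(\kappa+z)^2\zeta^2$ and $\mathcal EW_1=\ell W_1$. Also $\mathcal E(\Lambda y^2)\ge\ell\Lambda y^2$. Since $(\zeta-G)G\le\zeta^2/4$, we have $\mathcal EW_2\ge\ell W_2-\frac12ke_1W_1$. Finally $\mathcal Eh\ge4h$. Therefore

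$$\mathcal Ef\ge4f\ge0,\qquad|\nabla f|\gtrsim f/|X|.\tag{5.4}$$

*Step 2: near the origin.* Suppose $v$ is small and $h\le c|v|^8$ with $c$ small. The equation of the largest $|v_w|$ shows that $|v|\asymp|u|$. Induction on the denominator of $w$ then gives

$$|v_w|=|u|^w(1+O(\varsigma)),\qquad\varsigma=\sqrt h/u^4.\tag{5.5}$$

The same induction solves the triangular linear system $\dot R_w=R_w$, $\dot u=0$. It produces a direction $\dot v$ with

$$\dot h=2h,\qquad|\dot v_w|\lesssim\varsigma|v_w|.\tag{5.6}$$

If $f\ge c|X|^8$, then (5.4) gives $|\nabla f|\gtrsim f^{7/8}$. Otherwise $|\xi|\lesssim\kappa+W^{1/4}\lesssim|X|^2$, so $|X|\asymp|v|$ and (5.5) holds. Thus $\eta\asymp\kappa^{e_1}$ and $\mu\asymp\kappa^{e_2}$, and Lemma 5.1 settles the case $h\le W$.

If $h>W$, use the direction (5.6) together with $\dot\xi=\xi\dot\kappa/\kappa$. Since $|\eta\partial_\eta p|+|\mu\partial_\mu p|\lesssim p$, we get $\dot W=O(\varsigma W)$, and hence $\dot f\ge h$. It follows that $|\nabla f|\gtrsim h/(\varsigma|u|)\gtrsim h^{7/8}$. In every case $|\nabla f|\gtrsim f^\beta$.

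*Step 3: the global inequality.* By (5.4), all critical points are zeros. Apart from the origin, they lie on the smooth curves $h=0$, $\xi=\kappa\xi^*$, $u\ne0$, where the normal Hessian is positive definite. So domination holds on every compact set. By polynomial boundedness, $|\nabla f|\gtrsim f^\beta(1+|X|^2)^{-N_0}$ for some $N_0$.

Take $N(1-\beta)\ge N_0+1$. If $|\nabla f|\ge2Nf$, then $|\nabla F|\ge\frac12(1+|X|^2)^N|\nabla f|\gtrsim F^\beta$. Otherwise $F^{1-\beta}\gtrsim|X|$, and $\mathcal EF\ge4F$ gives the result. ∎

### 5.3 Noise that holds the iterate on the slope

**Lemma 5.3.** For each objective $F$ in (A), (B) and (C), there are a point $X_0$ and martingale difference noise with $|D_n|\lesssim n^\sigma$ such that, with probability at least $\frac12$, we have $X_n\to0$ and $F(X_n)\asymp\Gamma_n^{-a}$.

*Proof.* The noise will act only on $y$. Let $r=\kappa$ in (A) and (B). In (C) let $r=V^{\ell/8}$, where $V=\sum_wwv_w^2$. Put

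$$s=r^{1+e_1/2},\qquad\nu=4rs,\qquad L=r^{e_2-e_1/2}.$$

Start at a small $u>0$, with $v_w=u^w$ in (C), and with $\xi=(0,0,s/3)$. Put $t_0=r_0^{-4/a}$ and $\tau_n=\gamma_n\nu_{n-1}$. Below, $o(\cdot)$ refers to $r_0\to0$ and is uniform in $n$.

*Step 1: the slow variables.* We claim that, as long as $|\xi|\le3s$, the ratios $\kappa/r$, $\eta/r^{e_1}$ and $\mu/r^{e_2}$ are $1+o(1)$, and

$$F(X_n)\asymp r_n^4\asymp(t_0+\Gamma_n)^{-a},\qquad r_n/r_{n-1}=1+o(\tau_n).\tag{5.7}$$

Note that $r^{4/a}=o(\nu)$, because $4/a>8\beta-4>2+e_1/2$.

In (A) and (B), $\partial_uF=(4+o(1))\kappa^3\kappa'$. In (A), crossing $[\frac1{j+1},\frac1j]$ therefore takes time $\asymp e^{(4+c)j}$, and $\log\kappa$ changes at the rate $O(j^4\kappa^4)=o(\nu)$. In (B), $u^{2-\ell}\asymp t_0+\Gamma_n$, and $\log\kappa$ changes at the rate $O(r^{4/a})$. This proves the claim in these two cases.

In (C), put $H=h+\kappa^4$ and $Q=H/V^{\ell/2}$. Initially $Q=1+o(1)$. While $Q\le3$, (5.5) holds with $\varsigma=o(1)$, which gives the three ratios. The terms of $W-\kappa^4$ that involve $v$ are $O(r^{4+e_1+e_2})$, and $|v_w|\gtrsim u^2$. Since $r\lesssim u^2$ and $e_1+e_2>\frac12$,

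$$\nabla_vF=(1+o(1))\nabla H+o(|u|^{\ell-1}),$$

with a scalar prefactor. We also have $\mathcal EH\asymp|u|^\ell$ and $|\nabla H|^2\lesssim u^2H$. Hence in one step $V$ decreases by an amount $\asymp\gamma_nV^{\ell/2}$, and $Q$ changes by $o(1)$.

If $Q\ge2$, then $h\asymp H$, and (5.6) gives $|\nabla H|\gtrsim|u|^3\sqrt H\gg|u|^{\ell-1}$. In that case $\log H$ decreases by at least $c\gamma_nu^6$, while $\log V$ decreases by only $O(\gamma_n|u|^{\ell-2})$. So $Q$ decreases. Therefore $Q\le3$ persists, and (5.7) follows.

*Step 2: the noise.* Write $(\hat x,\hat y,\hat z)=\xi/s$ and $l_n=2\tau_nL_{n-1}=o(1)$. Let $U_n$ be independent fair signs. The quantities $s_n$ and $L_n$ are $\mathcal F_{n-1}$-measurable. Define the $y$-component of the noise by

$$\gamma_nD_n=s_n\sqrt{2l_n(2-\hat y_{n-1}^2)_+}\;U_n,$$

and switch it off permanently if $|\xi|>3s$ ever occurs. By (5.1) and (5.7), $\gamma_n|D_n|^2\lesssim r_{n-1}^{4+e_1+e_2}\lesssim\Gamma_n^{-\alpha}$. Thus $|D_n|\lesssim n^\sigma$.

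By (5.2),

$$\hat y_n=\big(1-l_n(1+o(1))\big)\hat y_{n-1}+\sqrt{2l_n(2-\hat y_{n-1}^2)_+}\;U_n.$$

So $\hat y^2\le2+o(1)$ throughout, and

$$\hat y_n^2-\hat y_{n-1}^2=-4l_n\big(\hat y_{n-1}^2-1+o(1)\big)+O(\sqrt{l_n})\,U_n.\tag{5.8}$$

Here and below, the coefficients are $\mathcal F_{n-1}$-measurable. By (5.3), the increment of $(\hat x,\hat z)$ is

$$-\tau_n\big[\nabla\Psi(\hat x,\hat z)+(\hat y^2-1)(1,1)+o(1)\big],\qquad\Psi=\hat z\hat x^2+\hat z^3-\hat z/3.\tag{5.9}$$

The function $\Psi$ has a nondegenerate local minimum at $m_*=(0,\frac13)$.

*Step 3: confinement.* Put $\Xi=(\hat x,\hat z)-m_*-\frac{\hat y^2}{8L}(1,1)$. The terms $\hat y^2-1$ in (5.8) and (5.9) cancel, which leaves

$$\Xi_n-\Xi_{n-1}=-\tau_n\big[\nabla\Psi(m_*+\Xi_{n-1})+o(1)\big]+O\big(\sqrt{\tau_n/L_n}\big)U_n.$$

Fix a small $c_1>0$. While $c_1/2\le|\Xi|\le c_1$, the increment of $|\Xi|^2$ is at most $-c\tau_n+O(\sqrt{\tau_n/L_n})U_n$. By (5.7), $L_n\gtrsim(t_0+\Gamma_n)^{\delta'}$ for some $\delta'>0$.

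So, during a visit to this annulus that starts at step $j$, the process $\exp\big(c'(t_0+\Gamma_j)^{\delta'}|\Xi|^2\big)$ is a supermartingale for small $c'$. The increments of $\Xi$ are $o(1)$. By the maximal inequality, $|\Xi|$ ever exceeds $c_1$ with probability at most

$$\sum_j\exp\big(-c''(t_0+\Gamma_j)^{\delta'}\big).$$

This is below $\frac12$ for small $r_0$. On the complementary event $|\xi|\le3s$ forever, and (5.7) completes the proof. ∎

### 5.4 Proof of Theorem 4.11

Theorems 4.9 and 4.10 bound the exact exponents from below. We bound them from above, measuring them in the time $\Gamma_n$.

*They are at most $1/(2\beta-1)$.* Take $F=\exp(|x|^\ell)-1$ with $\ell\ge4$ and $\ell(1-\beta)\le1$, no noise, and a small $X_0\ne0$. Then $F(X_n)\asymp\Gamma_n^{-\ell/(\ell-2)}$. This settles the class $\mathcal C^4$. Even values of $\ell$ settle the analytic class for $\beta=\frac34,\frac78,1$.

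For $\frac78<\beta<1$, choose a dyadic $\ell\in(8,\frac1{1-\beta}]$ near the right endpoint, and use $H=h+\kappa^4$ from (C) without the variables $\xi$. By (5.5), $H\gtrsim|v|^\ell$ near its only zero. So $\mathcal EH\ge4H$ gives domination on compact sets, and Step 3 of Lemma 5.2 makes it global. Step 1 of Lemma 5.3 gives the error $\Gamma_n^{-\ell/(\ell-2)}$.

*They are at most $\alpha$.* Take $F=c(e^{x^2}-1)$, $X_0=0$ and $D_n=cn^\sigma U_n\mathbf 1_{\{|X_{n-1}|\le1\}}$. For small $c$, the iterates stay in $[-2,2]$. If $F(X_n)=o(\Gamma_n^{-\alpha})$, then the sums of $\gamma_nn^\sigma U_n$ over the time intervals $[j,j+1)$ are $o(j^{-\alpha/2})$. These sums are independent and asymptotically normal, with variance $\asymp j^{-\alpha}$. So this event has probability zero. Since $\theta=1$ for $\beta=\frac34$, that case is complete.

*The remaining case is $\beta>\frac34$ and $\theta\alpha<1/(2\beta-1)$.* Apply Lemma 5.3 with $a\downarrow\theta\alpha$. Examples (A) and (B) show that the exponent of $\mathcal C^4$ is at most $\theta\alpha$. For $\beta\ge\frac78$, examples (A) and (C) show the same for $\mathcal C^\infty$.

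For $\frac78\le\beta<1$, example (C) with $a\downarrow\max\{1,\theta\alpha\}$ bounds the analytic exponent by $\max\{1,\theta\alpha\}$. For $\beta=1$, this already follows from the bound $1/(2\beta-1)$. The analytic exponent is therefore at most

$$\min\Big\{\frac1{2\beta-1},\ \alpha,\ \max\{1,\theta\alpha\}\Big\}=\max\{b,\min\{1,\alpha\}\}.\qquad∎$$

## 6 Conclusions and future research

For $\mathcal C^4$ objectives and light-tailed noise, the noise term $2\gamma-2\sigma-1$ in (1.1) is replaced by $8(\gamma-2\sigma)/(12\beta-1)$, and the resulting exponent is exact. The result does not require $\sum\gamma_n^2n^{2\sigma}<\infty$. Even on a gradient dominated polynomial, SGD can be polynomially slower than both the noiseless guarantee and the fluctuation level of a quadratic.

Two questions remain open. For $\frac34<\beta<\frac78$, our rates hold for $\mathcal C^\infty$ and analytic objectives, but we have not shown that they are always attained in those classes. Also, the noise in Lemma 5.3 has rank one and depends on the state, so the exact exponent for isotropic noise may be larger.
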